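# The 3 dB Threshold for Sequential Handovers in Power-Controlled Multi-Cell Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-cell controllers commonly commit a handover only if the resulting configuration passes an admission test. This paper asks how far the test must be relaxed so that handovers, made one at a time, can lead from any feasible user association to any other. We consider a downlink with fixed channels, surface configurations and candidate cells, freely adjustable powers, and $m\ge2$ linear power or interference budgets. Lowering the signal-to-interference-plus-noise ratio (SINR) targets by a factor of 2 (3 dB) during the migration always suffices: no budget is exceeded, and each user moves at most once. If the targets are lowered only by a factor $\beta\in[1,2)$, the worst-case factor by which some budget must be exceeded lies between $m^{\kappa/2}/3$ and $m^{\kappa}$, where $\kappa=1-\log_2\beta$. It equals $m$ when $\beta=1$. Hence, over arbitrary gain matrices, no fixed power reserve can replace any part of the 3 dB. Below this threshold, reachability is PSPACE-hard even with any constant reserve, and superpolynomially many return handovers can be unavoidable. For every $\beta>1$, however, a reserve independent of the network size suffices if each user's received signal power differs by a bounded factor between the two endpoints.

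**Keywords:** user association; admission control; ping-pong handover; power control; SINR margin; reconfiguration

## 1. Introduction

Dense cellular networks reassign users to balance load and limit interference. A new association is usually chosen for the network as a whole but executed through individual handovers. In between, the network passes through mixtures of the old and new associations, and these mixtures must also provide service.

Summaq et al. [1] make this requirement explicit in their hierarchical controller for integrated sensing and communication (ISAC) with reconfigurable intelligent surfaces (RISs). Their proposal–admit–commit procedure never serves a user from two base stations (BSs). It commits a handover only if the power, quality-of-service and interference constraints hold afterwards. Their reward separately penalizes handovers to discourage ping-pong.

**Research gap and motivation.** Such a test protects each step, but it does not ensure that a feasible target can be reached. Two fully loaded cells, for example, cannot exchange users. An operator can respond by accepting a temporarily lower SINR or by holding spare power. How much of each is needed, and can one replace the other? With power control, one handover changes the power required by other users, and that change propagates through the network.

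### 1.1. Related Work

Joint association and power control has been studied extensively as a problem of finding a good configuration [2,3]. Active link protection [4] maintains the SINR of existing links while new links enter, although this property can fail under power limits [5]. Magus [6] tunes neighboring cells to reduce disruption during planned upgrades. These works do not bound the cost of moving between two arbitrary feasible associations.

The closest results concern wired networks and combinatorial reconfiguration. SWAN [7] migrates splittable flows by linear interpolation, an idea that our 3 dB rule adapts to users that cannot be split. For unsplittable flows, Henzinger et al. [8] show that doubling the capacities removes congestion from every update schedule, and that feasibility is NP-hard for smaller factors. A factor of 2 is also the threshold for set cover reconfiguration [9,10]. Those upper bounds hold because demands are fixed, so any mixture costs at most the sum of its endpoints. Under power control, we show that no constant enlargement of the budgets suffices.

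For a single budget and no SINR loss, our upper bound is in substance the Hirsch property of Leontief substitution systems [11], expressed through uplink–downlink duality [12]. We do not claim that case as new. Our extension to intermediate margins is in the spirit of Riesz–Thorin interpolation. We also use the majority-coloring argument of [13,14] and the recoloring results of [15].

### 1.2. Contributions

The following results hold in the static model of Section 2. The lower bounds are worst cases over gain matrices and candidate sets.

- A 3 dB margin permits every migration within all budgets, with at most one handover per user (Theorem 1).
- The exact margin needed to keep the $q$-th power mean of the budget loads within its limit is $2^{1-1/q}$ (Theorem 2).
- Every margin below 3 dB requires a power reserve polynomial in the number of budgets. We determine the exponent within a factor of two, and exactly at zero margin (Theorem 3).
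- For any margin $\beta>1$, this growth disappears when received signal powers change by a bounded factor between the endpoints (Theorem 4).
- Below 3 dB, reachability is PSPACE-hard and can require superpolynomially many return handovers, for any constant reserve (Theorem 5).

### 1.3. Organization of the Paper

Section 2 gives the model, and Section 3 defines two migration rules. Section 4 proves the upper and lower bounds. Sections 5 and 6 treat implementation and complexity. Section 7 discusses the results and their limitations, and Section 8 concludes.

## 2. System Model

### 2.1. SINR and Resource Constraints

Let $\mathcal U$ be a set of $U$ users. Each user $l$ has a finite set of *options*, each consisting of a candidate BS and a beam. Channels, RIS codewords and options remain fixed during a migration. Option $o$ of user $l$ has power gain $G_{kl}(o)\ge0$ to user $k$, with $G_{ll}(o)>0$.

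A *configuration* assigns each user one option $o_k$ and a power $p_k\ge0$. With noise powers $\sigma_k>0$,

$$
\mathrm{SINR}_k=\frac{G_{kk}(o_k)p_k}{\sigma_k+\sum_{l\ne k}G_{kl}(o_l)p_l}.
$$

There are $m$ budgets, with loads

$$
L_r=\sum_k c_{rk}(o_k)p_k,\qquad c_{rk}\ge0,
$$

normalized so that each limit is 1. They include the power budget of every BS. They may also include per-user caps and interference limits at fixed protected receivers.

Given targets $\gamma_k>0$, a configuration is *$(\beta,\theta)$-feasible* if $\mathrm{SINR}_k\ge\gamma_k/\beta$ for all $k$ and $L_r\le\theta$ for all $r$. We call $\beta\ge1$ the *margin* and $\theta$ the *headroom*. "Feasible" alone means $(1,1)$-feasible.

### 2.2. Problem Formulation

Fix feasible configurations $(a,p^a)$ and $(b,p^b)$. A *$(\beta,\theta)$-schedule* is a sequence of $(\beta,\theta)$-feasible configurations from the first to the second in which each step changes the option of at most one user. All powers may be retuned at each step. A schedule is *direct* if each user changes option at most once, so a direct schedule contains no ping-pong.

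Let $\Theta(\beta,m)$ be the infimum of the values $\theta$ for which a $(\beta,\theta)$-schedule exists between every two feasible configurations of every network with at most $m$ budgets.

### 2.3. Level Representation

The *level* of user $k$ is its received signal power divided by its target, $x_k=G_{kk}(o_k)p_k/\gamma_k$. Let $x^a$ and $x^b$ be the endpoint levels. Define

$$
A_{kl}=\frac{\gamma_lG_{kl}(a_l)}{G_{ll}(a_l)}\quad(k\ne l),\qquad A_{kk}=0,\qquad c^a_{rk}=c_{rk}(a_k)p^a_k,
$$

and define $B$ and $c^b_{rk}$ in the same way from $b$. Feasibility of the endpoints means

$$
x^a\ge\sigma+Ax^a,\qquad x^b\ge\sigma+Bx^b,\qquad \sum_kc^a_{rk}\le1,\qquad\sum_kc^b_{rk}\le1. \tag{1}
$$

Vector and matrix inequalities are entrywise.

Suppose that the users in $S$ use their $b$-options and all others use their $a$-options. Levels $x$ meet the targets with margin $\beta$ exactly when

$$
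\beta x_k\ge\sigma_k+\sum_{l\notin S}A_{kl}x_l+\sum_{l\in S}B_{kl}x_l\qquad\text{for all }k. \tag{2}
$$

Writing $z_l=x_l/x^a_l$ for $l\notin S$ and $z_l=x_l/x^b_l$ for $l\in S$, the loads are

$$
L_r=\sum_{l\notin S}c^a_{rl}z_l+\sum_{l\in S}c^b_{rl}z_l. \tag{3}
$$

## 3. Proposed Migration Framework

### 3.1. Cross-Fade Rule

Let a clock $t$ run from 0 to 1. User $k$ keeps option $a_k$, with power $(1-t)p^a_k$, until time

$$
t_k=\frac{x^a_k}{x^a_k+x^b_k}.
$$

It then uses option $b_k$ with power $tp^b_k$. Users with equal switching times move one after another.

### 3.2. Price-Ordered Rule

Fix $1\le q<\infty$ and set $\beta=2^{1-1/q}$. Define

$$
\hat A_{kl}=\frac{A_{kl}x^a_l}{x^a_k},\qquad \nu^a_k=\frac{\sigma_k}{x^a_k},\qquad d^a_k=\frac1m\sum_rc^a_{rk}>0.
$$

By (1), $\hat A\mathbf 1+\nu^a\le\mathbf 1$, so every row sum of $\hat A$ is below 1. The row vector of *prices* $\pi^a=d^a(I-\hat A)^{-1}$ is therefore positive and satisfies

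$$
\pi^a\hat A=\pi^a-d^a,\qquad \pi^a\nu^a\le\pi^a(I-\hat A)\mathbf 1=d^a\mathbf 1\le1. \tag{4}
$$

Define $\hat B,\nu^b,d^b,\pi^b$ likewise. Users move in nondecreasing order of the index

$$
\iota_k=\frac{\pi^b_k}{\pi^a_k}\left(\frac{x^a_k}{x^b_k}\right)^q.
$$

Each intermediate configuration uses the least levels satisfying (2). Theorem 2 shows that these exist.

## 4. Theoretical Analysis

### 4.1. Sufficiency of a 3 dB Margin

**Theorem 1** (Cross-Fade Guarantee)**.** *The cross-fade rule gives a direct $(2,1)$-schedule between any two feasible configurations.*

**Proof.** At time $t$, user $k$ has level $x_k=\max\{(1-t)x^a_k,\;tx^b_k\}$. Whichever options the other users hold, (1) bounds its interference plus noise by

$$
\sigma_k+(1-t)(Ax^a)_k+t(Bx^b)_k\le(1-t)x^a_k+tx^b_k\le2x_k. \tag{5}
$$

By (1) and (3), every load is at most $(1-t)+t=1$. □

### 4.2. Exact Margin for Power Means

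**Theorem 2** (Power-Mean Guarantee)**.** *Let $1\le q<\infty$ and $\beta=2^{1-1/q}$. Every configuration of the price-ordered schedule meets the targets $\gamma_k/\beta$ and satisfies*

$$
\frac1m\sum_{r=1}^mL_r^q\le1. \tag{6}
$$

*With any smaller margin, some pair of feasible configurations admits no schedule satisfying (6).*

**Proof.** Let $S$ be an initial segment of the order. Choose $s>0$ with $\iota_k\le s$ on $S$ and $\iota_k\ge s$ off $S$. Next choose $\lambda_a,\lambda_b\ge0$ and $s_a,s_b\ge1$ such that

$$
\lambda_a+\lambda_b=1,\qquad s_a/s_b=s,\qquad s_a\lambda_a^q+s_b\lambda_b^q=1.
$$

For $q>1$, take $s_a=\lambda_a^{1-q}$ and $s_b=\lambda_b^{1-q}$ with $(\lambda_b/\lambda_a)^{q-1}=s$. For $q=1$, let the smaller of $s_a,s_b$ equal 1, and give the corresponding $\lambda$ the value 1.

Set

$$
W_k=\min\left\{\frac{s_a\pi^a_k}{(x^a_k)^q},\ \frac{s_b\pi^b_k}{(x^b_k)^q}\right\}.
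$$

The first term attains the minimum off $S$, and the second attains it on $S$. For $x\ge0$, define

$$
\Phi(x)=\sum_kW_kx_k^q,\qquad D(x)=s_a\sum_{l\notin S}d^a_lz_l^q+s_b\sum_{l\in S}d^b_lz_l^q.
$$

Let $\beta x'$ be the right-hand side of (2). Splitting the noise gives

$$
\beta x'_k=x^a_k\Big(\lambda_a\nu^a_k+\sum_{l\notin S}\hat A_{kl}z_l\Big)+x^b_k\Big(\lambda_b\nu^b_k+\sum_{l\in S}\hat B_{kl}z_l\Big).
$$

Apply $(u+v)^q\le\beta^q(u^q+v^q)$, and then Jensen's inequality within each bracket, where the weights sum to at most 1:

$$
(x'_k)^q\le(x^a_k)^q\Big(\lambda_a^q\nu^a_k+\sum_{l\notin S}\hat A_{kl}z_l^q\Big)+(x^b_k)^q\Big(\lambda_b^q\nu^b_k+\sum_{l\in S}\hat B_{kl}z_l^q\Big).
$$

Multiply by $W_k$. Bound $W_k$ by its first term in the first summand and by its second term in the second. Summing over $k$ and using (4) yields

$$
\Phi(x')\le1+\Phi(x)-D(x).
$$

Starting from $x=0$, the iteration $x\mapsto x'$ is increasing, so every iterate has $D(x)\le1$. The iterates are therefore bounded. They converge to the least solution of (2), which also has $D(x)\le1$.

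Finally,

$$
L_r^q\le s_a\sum_{l\notin S}c^a_{rl}z_l^q+s_b\sum_{l\in S}c^b_{rl}z_l^q.
$$

This is immediate for $q=1$. For $q>1$, it is Jensen's inequality applied to (3) with weights $\lambda_ac^a_{rl}$ and $\lambda_bc^b_{rl}$. Averaging over $r$ proves (6).

For sharpness, take two BSs with unit budgets and two users with orthogonal channels. Each user needs unit power from either BS, and the users must exchange BSs. After the first handover, one BS has load at least $2/\beta$. Thus (6) requires $(2/\beta)^q\le2$, that is, $\beta\ge2^{1-1/q}$. □

### 4.3. Power Headroom Below 3 dB

The lower bound uses a network that amplifies power whenever two designated BSs transmit together. Fix $\beta<2$, an integer $n\ge1$, and numbers $g,h>1$ with $\beta gh\le2$.

An *amplifier* has two external input BSs, $I_a$ and $I_b$. Its users are the words $w$ over $\{a,b\}$ with fewer than $n$ copies of each letter, including the empty word. There are $\binom{2n}{n}-1$ such words. User $w$ has two candidate BSs, named $wa$ and $wb$, which can serve no other user. Every BS has one antenna and a unit power budget.

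Let $J_a(w)$ be the BS named by the longest prefix of $w$ ending in $a$, or $I_a$ if there is no such prefix. Define $J_b(w)$ likewise. If $w$ contains $i$ letters $a$ and $j$ letters $b$, its only nonzero gains are the following.

| BS | $wa$ | $wb$ | $J_a(w)$ | $J_b(w)$ |
|---|---|---|---|---|
| Gain to user $w$ | $hg^{-i}$ | $hg^{-j}$ | $g^{-i}$ | $g^{-j}$ |

All targets equal 1, and all users have the same noise power $\sigma$.

**Lemma 1** (Amplifier)**.** *For sufficiently small $\sigma>0$, the following hold.*

1. *If $I_b$ is silent and $I_a$ transmits at most unit power, serving every $w$ from $wa$ at unit power is feasible. The symmetric statement holds for $b$.*
2. *If both inputs are silent, every association of the amplifier has feasible powers.*
3. *If both inputs transmit at least $1/\beta$ and all users have SINR at least $1/\beta$, some BS transmits at least $g^n/\beta$.*

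**Proof.** In case 1, user $w$ receives signal $hg^{-i}$ and interference at most $g^{-i}$. It suffices that $\sigma\le(h-1)g^{-n}$.

In case 2, a user is disturbed only by transmissions to its proper prefixes. The required powers are therefore determined recursively and are proportional to $\sigma$.

For case 3, start at the empty word and repeatedly append the letter of the option that the current user has chosen. We claim that $J_a(w)$ and $J_b(w)$ transmit at least $g^i/\beta$ and $g^j/\beta$, respectively. This holds initially. If it holds at $w$, then $w$ receives interference at least $2/\beta$. If $w$ is served by $wa$, that BS must transmit at least

$$
\frac{2g^i}{\beta^2h}\ge\frac{g^{i+1}}{\beta}.
$$

Since $J_a(wa)=wa$ and $J_b(wa)=J_b(w)$, the claim persists. The other option is symmetric. Eventually one letter occurs $n$ times. □

**Theorem 3** (Margin–Headroom Trade-Off)**.** *Let $m\ge2$, $1\le\beta<2$ and $\kappa=1-\log_2\beta$. Then*

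$$
\tfrac13m^{\kappa/2}\le\Theta(\beta,m)\le m^\kappa. \tag{7}
$$

*Moreover, $\Theta(1,m)=m$ and $\Theta(\beta,2)=2/\beta$. Direct schedules achieve the upper bound. The lower bounds apply to all schedules and use only BS power budgets.*

**Proof.** Theorem 2 with $q=1/\kappa$ gives $L_r\le m^\kappa$. Its two-cell example gives $\Theta(\beta,m)\ge2/\beta=2^\kappa$. This settles $m=2$ and proves the lower bound in (7) for $m<8$.

For $m\ge8$, let $n=\lfloor\log_4(m/2)\rfloor$. Take two *driver* users, each with its own $a$-BS and $b$-BS. The drivers hear no interference, and their gains, noise powers, targets and budgets equal 1. A driver's serving BS must therefore transmit at least $1/\beta$.

Attach one amplifier to the $a$-BS of the first driver and the $b$-BS of the second. Attach another with the drivers interchanged. The network has $4\binom{2n}{n}\le2\cdot4^n\le m$ BSs, and its all-$a$ and all-$b$ configurations are feasible by Lemma 1.

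Every schedule between them has a configuration in which the drivers use different letters. One amplifier then has both inputs active, so the headroom is at least $g^n/\beta$. Letting $g\uparrow2/\beta$ and using $4^n>m/8$ gives

$$
\Theta(\beta,m)\ge2^{\kappa n+\kappa-1}\ge\tfrac12(m/2)^{\kappa/2}\ge\tfrac13m^{\kappa/2}.
$$

For $\beta=1$, take a ring of $m$ single-antenna BSs and $m$ users. BS $k$ has unit gain to users $k$ and $k+1$ (modulo $m$), and zero gain to the others. User $k$ has candidates $k-1$ and $k$. Let the noise be 1, the target $\gamma<1$, and each budget $P=\gamma/(1-\gamma)$. Serving every user $k$ from BS $k$ at power $P$ is feasible, as is serving every user $k$ from BS $k-1$.

By symmetry, the first handover moves user 1 to BS $m$, leaving BS 1 idle. Following the ring, BS $m-1$ must transmit a power $y\ge\gamma+\dots+\gamma^{m-2}$, where the sum is empty for $m=2$. The two users of BS $m$ require

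$$
p_m\ge\gamma(1+y+p_1),\qquad p_1\ge\gamma(1+p_m).
$$

Hence $(p_1+p_m)/P\ge2+y$, and the lower bound on $2+y$ tends to $m$ as $\gamma\uparrow1$. □

### 4.4. Size-Independent Headroom Under Bounded Swing

Two configurations have *swing* at most $\Lambda$ if $\Lambda^{-1}\le x^b_k/x^a_k\le\Lambda$ for every $k$. The ring above has swing 1, whereas the amplifier has swing $g^{n-1}$. We now show that large swing is necessary for unbounded headroom as soon as $\beta>1$.

The following lemma is a weighted form of the argument in [13,14].

**Lemma 2** (Weighted Majority Coloring)**.** *Let $E$ be a nonnegative square matrix with row sums below $\rho$. For any integer $J\ge1$, its indices can be given $J$ colors so that, for every $l$, the entries $E_{lj}$ with $j\ne l$ of the same color as $l$ sum to at most $2\rho/J$.*

**Proof.** Increase the entries until they are positive and every row sums to $\rho$. Let $\pi>0$ satisfy $\pi E=\rho\pi$. Choose a coloring minimizing $\sum\pi_lE_{lj}$ over ordered pairs of distinct indices of equal color. For fixed $l$, we have $\sum_{j\ne l}(\pi_lE_{lj}+\pi_jE_{jl})\le2\rho\pi_l$. By minimality, the color of $l$ carries at most a $1/J$ share of this sum. □

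**Theorem 4** (Bounded Swing)**.** *For every $\beta>1$ and finite $\Lambda\ge1$, there is a finite $\theta$, depending only on $\beta$ and $\Lambda$, such that any two feasible configurations with swing at most $\Lambda$ are joined by a direct $(\beta,\theta)$-schedule.*

The proof reserves room for the interference that each user will cause after moving, so that the reserved levels can only fall. The main task is to choose reservations for which some user can always move.

**Proof.** Throughout, a *constant* depends only on $\beta$ and $\Lambda$. Rescale coordinates so that $x^b=\mathbf 1$. By (1), $\|A^t\|_\infty\le\Lambda^2$ and $\|B^t\|_\infty\le1$ for all integers $t\ge0$. Put

$$
\bar A=A/\beta,\qquad\bar B=B/\beta,\qquad N=\bar A+\bar B,\qquad\delta=\beta^{-1/4}.
$$

*Step 1 (reservations and weights).* Let $R_a=\sum_{t\ge0}(\delta A)^t$, $R_b=\sum_{t\ge0}(\delta B)^t$ and $C_0=4\Lambda^2/(1-\delta)$. Since $\|R_a+R_b\|_\infty\le C_0/2$, the row vector

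$$
w=\mathbf 1^{T}\sum_{t\ge0}\big((R_a+R_b)/C_0\big)^t
$$

is finite and positive, and $w(R_a+R_b)\le C_0w$. Thus $u=2C_0wR_a$ and $v=wR_b$ satisfy

$$
u\bar A\le\delta^3u,\qquad v\bar B\le\delta^3v,\qquad2\le u_l/v_l\le2C_0^2. \tag{8}
$$

In particular, $uN\le(1+C_0^2)u$.

Set $\varepsilon=(1-\delta)/4$. Choose a constant integer $T$ with $2\delta^T/(1-\delta)\le\varepsilon$, and let $E=N+\dots+N^T$. Then $\|E\|_\infty$ is bounded by a constant, and $uE\le C_1u$ for a constant $C_1$. Lemma 2 gives a coloring with a constant number $J$ of colors for which every same-color off-diagonal row sum of $E$ is at most $\varepsilon$.

Let $\varphi_l$ be the least number $\delta^{-i/J}\ge u_l/v_l$ whose integer exponent $i$ is congruent to the color of $l$ modulo $J$. Then $u_l/v_l\le\varphi_l\le u_l/(\delta v_l)$. For a small $\tau\in(0,1)$, define the reservations and weight functions

$$
K_l=\varphi_l^{1/\tau^2},\qquad\omega_l(\xi)=\xi^\tau\min\{u_l,\;v_l\xi^{\tau^2}\}\quad(\xi\ge0).
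$$

Below, $o(1)$ refers to $\tau\to0$, uniformly over networks with the given $\beta$ and $\Lambda$. We have $K_l\ge2^{1/\tau^2}$. Equal reservations imply equal colors, and

$$
K_j<K_l\quad\Longrightarrow\quad K_j\le\delta^{1/(J\tau^2)}K_l. \tag{9}
$$

If $\xi\ge K_l$, then $\omega_l(\xi)=u_l\xi^\tau$. If $\xi\le K_l$, then $\omega_l(\xi)\ge\delta v_l\xi^{\tau+\tau^2}$. Hence (8) gives

$$
\sum_k\omega_k(\xi)\bar A_{kl}\le\delta^2\omega_l(\xi)\quad(\xi\ge K_l),\qquad
\sum_k\omega_k(\xi)\bar B_{kl}\le\delta^2\omega_l(\xi)\quad(\xi\le K_l). \tag{10}
$$

Since $\tau^{-\tau-\tau^2}\to1$, we may also assume that

$$
\xi'\le\xi/\tau\quad\Longrightarrow\quad\omega_k(\xi')\le\omega_k(\xi)/\delta. \tag{11}
$$

*Step 2 (the schedule).* Let $X$ be the set of users that have not yet moved. Let $H$ take its columns from $\bar A$ on $X$ and from $\bar B$ elsewhere. Let $\mathbf 1_X$ and $K_X$ denote $\mathbf 1$ and $K$ with the entries outside $X$ set to zero. Define

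$$
f=\bar A\mathbf 1_X+\bar BK_X,\qquad y^X=\sum_{t\ge0}H^tf,
$$

so that $y^X$ is the least nonnegative solution of $y\ge Hy+f$.

Call $X$ *safe* if $y^X\le y^{\mathcal U}$ and $y^X_l\le K_l$ for all $l\notin X$. The set $\mathcal U$ is safe. Once $\tau$ is fixed at a constant value, $\|y^{\mathcal U}\|_\infty$ is bounded by a constant.

For safe $X$, the levels $x=y^X+\mathbf 1$ satisfy (2) with $S=\mathcal U\setminus X$, because

$$
\sigma/\beta+Hx\le y^X+\sigma/\beta+\bar B\mathbf 1\le x.
$$

By (3), their loads are at most $2\Lambda(1+\|y^{\mathcal U}\|_\infty)$. It therefore suffices to show that some user can be removed from every nonempty safe set while keeping it safe.

Fix such an $X$ and write $y=y^X$. For $l\in X$, let $H_l$ be $H$ with column $l$ set to zero, and put $y^{(l)}=\sum_tH_l^tf\le y$. If $y^{(l)}_l\le K_l$, then $y^{(l)}$ satisfies the defining inequality for $X\setminus\{l\}$: the reserved term from column $l$ of $\bar B$ covers the actual one. Thus $y^{X\setminus\{l\}}\le y^{(l)}$, and $X\setminus\{l\}$ is safe.

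Suppose, for a contradiction, that

$$
y^{(l)}_l>K_l\qquad\text{for every }l\in X. \tag{12}
$$

Then $y>K$ on $X$, while $y\le K$ off $X$.

*Step 3 (a weighted bound).* Obtain $H'$ from $H$ by keeping only the entries $(k,j)$ with $y_j\ge\tau y_k$. Obtain $B'$ from $\bar B$ by keeping only the entries with $j\in X$ and $K_j\ge\tau y_k$. Since $\bar A\mathbf 1_X\le y/\min_lK_l$,

$$
(H-H')y+(f-B'K_X)\le\eta y,\qquad \eta=2\tau\|N\|_\infty+2^{-1/\tau^2}=o(1). \tag{13}
$$

Write $\omega$ for the row vector with entries $\omega_k=\omega_k(y_k)$. For $j\in X$, put $\mu_j=\omega_j(K_j)=u_jK_j^\tau\le\omega_j$, and let $M=\sum_{j\in X}\mu_jK_j>0$. By (10) and (11),

$$
\omega H'\le\delta\omega,\qquad(\omega B')_j\le\delta\mu_j\quad(j\in X). \tag{14}
$$

Apply $\omega$ to $y\le H'y+B'K_X+\eta y$. For $\eta\le(1-\delta)/2$, this gives

$$
\omega y\le\frac{2M}{1-\delta}. \tag{15}
$$

*Step 4 (the contradiction).* Let $H'_l$ be $H'$ with column $l$ set to zero. By (13), $y^{(l)}\le H'_ly^{(l)}+B'K_X+\eta y$. Iterate this $T$ times, using $H'y\le y$, and apply (12):

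$$
K_l<\sum_{j\in X}Q_{lj}K_j+\big((H')^Ty\big)_l+T\eta y_l,\qquad
Q_{lj}=\sum_{t<T}\big((H'_l)^tB'\big)_{lj}\le E_{lj}. \tag{16}
$$

Multiply (16) by $\mu_l$ and sum over $l\in X$. The left side is $M$. By (14) and (15), the last two terms on the right contribute at most $(\varepsilon+o(1))M$. The remaining terms fall into four groups.

- **$j=l$.** Let $\psi_t$ be column $l$ of $(H'_l)^tB'$. By (14), $\omega\psi_{t+1}\le\omega\psi_t-\omega_l(\psi_t)_l$. Telescoping gives $\omega_lQ_{ll}\le\omega\psi_0\le\delta\omega_l$. These terms contribute at most $\delta M$.
- **$j\ne l$ and $K_j=K_l$.** The two users have the same color, so these terms contribute at most $\varepsilon M$.
- **$K_j<K_l$.** By (9) and the bounded row sums of $E$, these terms contribute $o(1)M$.
- **$K_j>K_l$.** By (9), $\mu_l\le\delta^{1/(J\tau)}u_lK_j^\tau$. Since $uE\le C_1u$, these terms contribute at most $C_1\delta^{1/(J\tau)}M=o(1)M$.

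Consequently $M<(\delta+2\varepsilon+o(1))M$. As $\delta+2\varepsilon=(1+\delta)/2<1$, this is impossible for a sufficiently small constant $\tau$. □

## 5. Proposed Algorithm

**Algorithm 1** Cross-Fade Migration

1. For each user $k$, compute $t_k$ from its received signal powers at the two endpoints.
2. Advance a common clock $t$ from 0 to 1.
3. Transmit with power $(1-t)p^a_k$ to users that have not moved and $tp^b_k$ to those that have.
4. At time $t_k$, hand user $k$ over to option $b_k$.

At a handover, only the moving user's power changes. Precise ordering is unnecessary because the first inequality in (5) does not depend on the options of other users. If each user switches at some time when $(1-t)x^a_k$ and $tx^b_k$ are within a factor $1+\epsilon$ of each other, margin $2+\epsilon$ suffices.

## 6. Complexity and Communication Analysis

### 6.1. Cost of the Proposed Rules

Given the endpoints, Algorithm 1 needs a common clock and one switching time per user. It uses no cross-channel gains. The price-ordered rule needs the gain matrices, two linear solves for the prices, and one linear solve per handover.

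### 6.2. Hardness Below 3 dB

Bonsma and Cereceda [15] prove that it is PSPACE-complete to decide whether one proper 4-coloring of a graph can be turned into another by single-vertex recolorings through proper 4-colorings. They also construct graphs of size $O(N^2)$ with two such colorings at finite distance $\Omega(2^N)$.

**Theorem 5** (Hardness and Forced Returns)**.** *Fix $1\le\beta<2$ and $\theta\ge1$. Consider networks with rational data, only BS power budgets, and at most four candidate cells per user.*

1. *Given two feasible configurations, it is PSPACE-hard to distinguish the existence of a $(1,1)$-schedule from the nonexistence of a $(\beta,\theta)$-schedule.*
2. *For arbitrarily large $U$, there are instances that admit a $(1,1)$-schedule but in which every $(\beta,\theta)$-schedule has $2^{U^{\Omega(1)}}$ handovers. All but at most $3U$ of these return a user to a cell that it has already left.*

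**Proof.** Fix an amplifier with rational parameters and $g^n/\beta>\theta$. Its size is constant. For each vertex $v$ of the graph, create a driver as in Theorem 3, now with four BSs $(v,c)$, one per color. For each edge $uv$ and color $c$, attach an amplifier with inputs $(u,c)$ and $(v,c)$.

Encode a proper coloring by serving each driver at unit power from the BS of its color. Set each amplifier to all-$b$ if its $b$-input is active, and to all-$a$ otherwise. By part 1 of Lemma 1, this is feasible.

By part 3 of Lemma 1, the drivers form a proper coloring in every $(\beta,\theta)$-feasible configuration. Each such schedule therefore yields a recoloring sequence that is no longer than the schedule's number of handovers.

Conversely, consider a legal recoloring of $v$ from $c$ to $c'$. Every amplifier attached to $(v,c')$ initially has both inputs silent. By part 2 of Lemma 1, its users can be moved one at a time to the side of that input. Now move driver $v$. Every amplifier attached to $(v,c)$ then has both inputs silent and can be reset. All these configurations are feasible.

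Both assertions follow from [15], since each user can enter a previously unvisited cell at most three times. □

## 7. Results and Discussion

### 7.1. Summary of the Regimes

Table 1 collects the bounds. In decibels, each 1 dB by which the margin falls short of 3 dB costs between $\frac12\log_2m$ and $\log_2m$ dB of worst-case headroom, apart from an additive constant below 5 dB in the lower bound.

**Table 1.** Worst-case headroom with $m\ge2$ budgets, where $\kappa=1-\log_2\beta$.

| Margin | Arbitrary endpoints | Swing at most $\Lambda$ |
|---|---|---|
| $\beta=1$ | Exactly $m$ | Exactly $m$, even for $\Lambda=1$ |
| $1<\beta<2$ | Between $m^{\kappa/2}/3$ and $m^\kappa$ | Bounded independently of $m$ and $U$ |
| $\beta\ge2$ | No budget exceeded | No budget exceeded |

A 3 dB margin has a modest rate cost: it lowers each user's guaranteed spectral efficiency by less than 1 bit/s/Hz, and only during the migration. Below that margin, Theorem 5 shows that return handovers can be forced by the admission test even in a static channel. No handover penalty can remove these returns while still reaching the target.

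### 7.2. Limitations and Future Research Directions

The exact exponent in (7) remains open for $1<\beta<2$. The constant in Theorem 4 is very large, so that result is qualitative. The amplifier uses designed gains, and we do not claim that it occurs under geometric path loss.

The guarantees assume fixed channels, RIS codewords and candidate sets, and they impose no positive minimum transmit power. Theorems 2–4 allow all powers to be retuned at a handover.

Interference budgets must refer to fixed receivers. The variant in [1, Eq. (61)], which counts only inter-cell interference at currently associated users, is not covered, and no uniform guarantee is possible for it. Two users moving from one cell to another can have zero inter-cell interference at both endpoints and positive interference in between, while the threshold can be arbitrarily small.

## 8. Conclusions

For fixed channels and linear budgets, 3 dB is the exact SINR margin at which every feasible association becomes reachable from every other without exceeding any budget. At that margin, a simple rule moves each user at most once. Below it, the worst-case power reserve grows polynomially with the number of budgets, and reachability is PSPACE-hard. For any positive margin in decibels, the required reserve stays bounded when received signal powers change by a bounded factor.
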